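# Almost Filter Equivariant Functions

Claude

*Autonomous unpublished manuscript*

### A square-root threshold for length-general extrapolation on lists

**Abstract.** If a list function commutes with `filter` only approximately, is it close to one that commutes exactly? We study this question for natural (`map`-equivariant) functions, counting errors as insertions and deletions. If every filter causes $o(n)$ errors on inputs of length $n$, then the function is within $o(n)$ edits of a natural filter equivariant (NFE). If we only control the average error over uniformly random filters of each size, a sharp threshold appears at $\sqrt n$. The average error is $o(\sqrt n)$ exactly when the function is within $o(\sqrt n)$ edits of an NFE, whereas an average error of $\varepsilon\sqrt n$ admits functions at linear distance from every NFE. Our main result identifies everything that appears at the threshold. The average error is $O(\sqrt n)$ exactly when the function is within $O(\sqrt n)$ edits of a *splice*: a concatenation of forward and backward sweeps whose multiplicities are step functions of relative position, subject to an explicit summability condition. We deduce bounds on how well such functions can be extrapolated from one example.

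## 1 Introduction

Lewis, Ghani, Dudzik, Perivolaropoulos, Pascanu and Veličković [LGD+25] proposed a test for whether a list function follows a rule: it should commute with every filter. For natural functions the test is very restrictive. The functions that pass, the NFEs, are the finite concatenations of `inflate k` (repeat every element $k$ times) and `reverse · inflate k`. Each is determined by its value on $[1,2]$. This excludes impostors like Kripke's "quus" [Kri82], which behave well on small inputs and then change course.

The guarantee rests on an exact equation, and there are two reasons to relax it. First, a trained model would satisfy the equation only approximately, and its training loss would only measure an average over sampled filters. Second, the equation rejects some orderly functions. For example, Lewis et al. point out that `swapBlocks`, which exchanges the two halves of a list, is not filter equivariant.

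We therefore ask: *how much error can filter equivariance tolerate, and which new functions appear first?* For natural functions on lists of length $n$, we prove the following three equivalences.

| Edits by which $f$ fails to commute with `filter` | Equivalent description of $f$ |
|---|---|
| $o(n)$, for every filter | within $o(n)$ edits of an NFE |
| $o(\sqrt n)$, on average over filters of each size | within $o(\sqrt n)$ edits of an NFE |
| $O(\sqrt n)$, on average over filters of each size | within $O(\sqrt n)$ edits of a splice |

The first is Theorem 3.2, and the other two are Theorem 4.11. None of them assumes a bound on how often $f$ copies an element.

Splices arise from the description of NFEs above by replacing the number $k$ with a step function of relative position. They include `swapBlocks`, and they also include impostors. Section 5 measures the consequences for extrapolation.

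## 2 Approximate symmetries of list functions

### 2.1 Natural functions and edit distance

Throughout, $f:[a]\to[a]$ is natural. It is therefore determined by the lists

$$w_n=f\,[1..n],$$

and $w_n$ can be any finite list with values in $\{1,\dots,n\}$. We identify a finite set of numbers with its increasing list, and write $\pi_S=\mathsf{filter}\,(\in S)$. Then $f$ is an NFE exactly when $\pi_Sw_n=f\,S$ for all $n$ and all $S\subseteq[1..n]$. A *$k$-NFE* is an NFE that copies each element $k$ times.

An *alignment* of two lists is an order-preserving partial matching between entries of equal value. Its *edits* are the unmatched entries of both lists. A value is *edited* if some entry with that value is unmatched. The distance $d(u,v)$ is the least number of edits in an alignment, which is the least number of insertions and deletions turning $u$ into $v$.

**Lemma 2.1.** *Fix an alignment of $u$ and $v$ with $e$ edits.*

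*(a) The distance $d(\pi_Su,\pi_Sv)$ is at most the number of edits with values in $S$.*

*(b) The positions of matched entries differ by at most $e$.*

*(c) For every prefix $u'$ of $u$, there is a prefix $v'$ of $v$ in which each unedited value occurs as often as in $u'$.*

**Proof:** For (a), restrict the alignment. For (b), two matched entries are preceded by equally many matched entries. For (c), take the shortest prefix containing the partners of all matched entries of $u'$. □

For natural $f$ and $g$, put $d_n(f,g)=d(f[1..n],g[1..n])$. Since `map` never increases $d$, this is the largest value of $d(f\,xs,g\,xs)$ over all lists of length $n$.

The *pattern* of $i<j$ in a list $u$ is $\pi_{\{i,j\}}u$, with $i,j$ renamed $1,2$. In the output of an NFE $g$ on $[1..n]$, every pair has pattern $g[1,2]$. We will use the fact underlying the amalgamation algorithm of [LGD+25].

**Lemma 2.2.** *If $\pi_Su=\pi_Sv$ whenever $|S|\le2$, then $u=v$. Hence an NFE is determined by its value on $[1,2]$, and distinct NFEs satisfy $d_n(g,g')\ge\lfloor n/2\rfloor$.*

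**Proof:** The lists have equal lengths. Their heads agree, as we see by filtering for those heads. Remove the heads and use induction. For the last claim, each of the pairs $\{1,2\},\{3,4\},\dots$ must contain an edited value. □

### 2.2 How should the error be measured?

We can test a function against an adversary or against chance.

**Definition 2.3.** The **worst-case defect** and the **average defect** of $f$ are

$$\Delta_f(n)=\max_{S\subseteq[1..n]}d(\pi_Sw_n,f\,S),\qquad D_f(n)=\max_{0\le m\le n}\ \mathbb E_{|S|=m}\ d(\pi_Sw_n,f\,S),$$

where the expectation is over a uniformly random $m$-element subset of $[1..n]$.

By naturality, $\Delta_f(n)$ bounds the error for every predicate and every list of length $n$, including lists with repeated elements. Here are three examples.

- The NFEs are the functions whose defects vanish.
- The function `tail` (with `tail [] = []`) has worst-case defect at most $1$. It is also within one edit of the identity.
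- The function `swapBlocks` has linear worst-case defect, as we see by keeping only the first half of the input. A random filter, however, keeps nearly equal shares of the two halves. We will see that its average defect is $O(\sqrt n)$.

Small changes to a function make small changes to its defects. By the triangle inequality,

$$D_f(n)\le D_g(n)+2\max_{m\le n}d_m(f,g), \tag{1}$$

and the same holds for $\Delta$. So functions near an NFE have small defects. The converse is a stability problem of the kind that Hyers [Hye41] solved for approximately additive maps.

## 3 Analysing the worst-case defect

An adversary can compare any two sublists of the same length. We show that this forces a single pattern on all pairs, once a few values are discarded. The majority argument follows the self-correction method of Blum, Luby and Rubinfeld [BLR93].

**Lemma 3.1.** *Let $n\ge400$ and $\Delta=\Delta_f(n)\le n/400$. There are an NFE $g$ and a set $H\subseteq[1..n]$ with $|H|\ge n-168\Delta$ such that $\pi_Hw_n=g\,H$.*

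**Proof:** Write $\tau(i,j)$ for the pattern of $i<j$ in $w_n$. Let $\psi:S\to S'$ be an increasing bijection between subsets of $[1..n]$. Since $\mathsf{map}\,\psi\,(f\,S)=f\,S'$, the lists $\mathsf{map}\,\psi\,(\pi_Sw_n)$ and $\pi_{S'}w_n$ are within distance $2\Delta$. So there is a set $E_\psi$ of at most $2\Delta$ values such that

$$\tau(i,j)=\tau(\psi i,\psi j)\qquad\text{for all } i<j\text{ in }S\setminus E_\psi. \tag{2}$$

*Each gap has a dominant pattern.* Fix $1\le h\le n/2$. Applying (2) to the shift by $s$ shows that $\tau(i,i+h)\ne\tau(i+s,i+s+h)$ for at most $4\Delta$ values of $i$. Thus, among the $n-h$ patterns $\tau(i,i+h)$, at most $4\Delta(n-h)$ unordered pairs disagree. One of these patterns, $\tau_h$, therefore agrees with all but at most $8\Delta$ of them.

*The dominant patterns coincide.* Suppose $h+1\le n/2$. Let $\psi(i)=i+\lfloor i/h\rfloor$, wherever this is at most $n$. For $i\le n/4$ we have $\psi(i+h)=\psi(i)+h+1\le n$. For all but $8\Delta+4\Delta+8\Delta<\lfloor n/4\rfloor$ of these $i$,

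$$\tau_h=\tau(i,i+h)=\tau(\psi i,\psi i+h+1)=\tau_{h+1}.$$

Call the common pattern $\tau^*$.

*Nearby pairs.* Call a value *bad* if it lies in $E_\psi$ for at least $n/8$ of the shifts $\psi(i)=i+s$ with $|s|<n$. There are at most $32\Delta$ bad values. Suppose $i<j$ are not bad and $j-i\le n/2$. At least $n/2$ shifts keep this pair inside $[1..n]$. Fewer than $n/4$ of them have $i$ or $j$ in $E_\psi$, and at most $8\Delta$ send the pair to a pattern other than $\tau^*$. Some shift remains, so $\tau(i,j)=\tau^*$.

*Distant pairs.* Form four sets by uniting a parity class of $\{i\le n/2\}$ with a parity class of $\{i>n/2\}$. Every pair with $j-i>n/2$ lies in one of them. Each set has at most $n/2+1$ elements, so its increasing bijection $\psi$ onto an initial segment makes all its pairs nearby.

Obtain $H$ by discarding the bad values and, for each of these four maps, the set $E_\psi$ and the values with bad image. This discards at most $32\Delta+4\cdot34\Delta=168\Delta$ values. Every pair in $H$ has pattern $\tau^*$.

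*The NFE.* Since $|H|\ge3$, some element is the larger member of one pair and the smaller member of another. So $1$ and $2$ occur equally often in $\tau^*$, say $k$ times.

For any $q$, order $k$ numbered copies of each of $1,\dots,q$ as follows. Copies of one value are ordered by their numbers, and copies of different values are ordered as $\tau^*$ prescribes. Any three copies involve at most three values, so their configuration occurs in $\pi_Hw_n$. The order is therefore transitive and defines a list $g[1..q]$. These lists are compatible with all filters, so $g$ is an NFE, and $g\,H=\pi_Hw_n$. □

It remains to pay for the discarded values and to compare different lengths.

**Theorem 3.2.** *Let $f$ be natural, with $\Delta_f(n)\le n/400$ for all large $n$. Then there is a $k$-NFE $g$, for some $k\ge0$, such that*

$$d_n(f,g)\le(336k+2)\,\Delta_f(n)\qquad\text{for all large }n.$$

*In particular, a natural function has worst-case defect $o(n)$ if and only if it is within $o(n)$ edits of an NFE.*

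**Proof:** Take $g_n$ and $H_n$ from Lemma 3.1. Align $w_n$ optimally with $\pi_{[1..n]}w_{n+1}$. For large $n$, at least $n-337(n+1)/400\ge2$ unedited values lie in $H_n\cap H_{n+1}$. Hence $g_n[1,2]=g_{n+1}[1,2]$, and $g_n$ is eventually a fixed $k$-NFE $g$.

Let $B=[1..n]\setminus H_n$. As $|B|\le|H_n|$, we can compare $B$ with a subset of $H_n$ of the same size. This shows that $\pi_Bw_n$ has length at most $k|B|+2\Delta_f(n)$. Deleting the values in $B$ from both $w_n$ and $g[1..n]$ makes the lists equal, and costs at most $2k|B|+2\Delta_f(n)$ edits. The converse in the last claim follows from (1). □

## 4 Characterising almost filter equivariants

We now turn to random filters. These roughly preserve the relative position of each element, so a function can use that position without incurring a large defect.

### 4.1 Splices

**Definition 4.1.** A **profile** is a right-continuous step function $k:(0,1)\to\mathbb N$ with finitely many jumps in each compact subinterval. Here $0\in\mathbb N$. On a list of length $n$, the function `inflate k` repeats the $i$th element $k(i/(n+1))$ times. A **sweep** is `inflate k` or `reverse · inflate k`.

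A **splice** is a concatenation of sweeps, indexed by a finite or countable linear order, whose profiles $k_j$ satisfy $\sum_jk_j(1/2)<\infty$ and have finite **weight**

$$V=\sum_j\sum_{t\in(0,1)}|k_j(t)-k_j(t-)|\,\sqrt{t(1-t)}.$$

The two conditions give $\sum_jk_j(x)<\infty$ for every $x$, so all outputs are finite. A splice of weight zero has finitely many nonzero profiles, all constant, and is an NFE. Splices that copy every element exactly once are discretised interval exchanges [Kea75], where intervals may be flipped and may accumulate at $0$ and $1$.

For $\mathbf x=(x_1<\dots<x_m)$ in $(0,1)$, let $G\langle\mathbf x\rangle$ be the result of running the splice $G$ on $[1..m]$ with the multiplicities $k_j(x_i)$. Thus $G[1..m]=G\langle\mathbf u\rangle$, where $u_i=i/(m+1)$. Write $F_{\mathbf x}(t)=\#\{i:x_i<t\}$.

**Lemma 4.2.** *Let $G$ be a splice of weight $V$, and let $\mathbf x$ consist of $m$ independent uniform points, sorted. Then*

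$$\mathbb E\,d(G\langle\mathbf x\rangle,G[1..m])\le3V\sqrt m. \tag{3}$$

*Moreover, $D_G(n)\le6V\sqrt n$.*

**Proof:** Correct the multiplicities one sweep at a time. A jump at $t$ separates $x_i$ from $u_i$ for exactly $|F_{\mathbf x}(t)-F_{\mathbf u}(t)|$ indices. Hence

$$d(G\langle\mathbf x\rangle,G\langle\mathbf u\rangle)\le\sum_j\sum_t|k_j(t)-k_j(t-)|\;|F_{\mathbf x}(t)-F_{\mathbf u}(t)|.$$

The variable $F_{\mathbf x}(t)$ is binomial, so $\mathbb E|F_{\mathbf x}(t)-mt|\le\sqrt{mt(1-t)}$. Also $0\le F_{\mathbf u}(t)\le m$ and $t-1\le F_{\mathbf u}(t)-mt<t$. For $m\ge1$ these give

$$|F_{\mathbf u}(t)-mt|\le\min\{1,mt,m(1-t)\}\le\sqrt{2mt(1-t)},$$

and (3) follows.

Now take $n$ sorted uniform points $\mathbf x$ and an independent uniform $m$-subset $S$. The points $\mathbf x_S$ form a sorted uniform sample of size $m$, and $\pi_SG\langle\mathbf x\rangle$ is $G\langle\mathbf x_S\rangle$ relabelled by $S$. Applying (3) at sizes $n$ and $m$ gives $\mathbb E\,d(\pi_SG[1..n],G\,S)\le3V\sqrt n+3V\sqrt m$. □

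**Example 4.3.** For $0<t\le1/2$, let $\mathsf{rot}_t$ consist of two forward sweeps, with profiles $\mathbf 1_{[t,1)}$ and then $\mathbf 1_{(0,t)}$. It moves the first $t$-fraction of a list to the end, and $\mathsf{rot}_{1/2}$ is `swapBlocks`. Its weight is $2\sqrt{t(1-t)}$, so its average defect is at most $12\sqrt{tn}$.

Its output has at least $tn-1$ disjoint pairs with pattern $[2,1]$. It also has at least $n/2-1$ disjoint pairs with pattern $[1,2]$. An NFE has only one pattern, so

$$d_n(\mathsf{rot}_t,g)\ge tn-1\qquad\text{for every NFE }g. \tag{4}$$

Thus no bound $D_f(n)\le\varepsilon\sqrt n$ with $\varepsilon>0$ forces $f$ to be near an NFE. The rest of this section shows that splices account for all such examples.

### 4.2 Passing to infinite length

Assume from now until Theorem 4.11 that $D_f(n)=O(\sqrt n)$. Define

$$R(m)=\sum_{j\ge0}2^{-j}\max_{n\le2^{j+1}m}D_f(n).$$

Then $R(m)=O(\sqrt m)$. If $D_f(n)=o(\sqrt n)$, then $R(m)=o(\sqrt m)$ by dominated convergence. If $D_f(n)\le Kn^\alpha$ for all $n\ge1$, with $0\le\alpha\le1/2$, then summing the geometric series gives $R(m)\le5Km^\alpha$.

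Filtering removes errors along with the elements that carry them. A telescoping sum, as in [Hye41], therefore gives a bound that is independent of the original length.

**Lemma 4.4.** *If $1\le m\le N$ and $S$ is a uniform $m$-subset of $[1..N]$, then $\mathbb E\,d(\pi_Sw_N,f\,S)\le R(m)$.*

**Proof:** Let $r\ge0$ be least with $2^rm\ge N$. Take a uniformly random chain $S=S_0\subset\dots\subset S_r=[1..N]$ with $|S_j|=2^jm$ for $j<r$. By naturality,

$$\mathbb E\,d(\pi_{S_j}f\,S_{j+1},f\,S_j)\le D_f(|S_{j+1}|).$$

Given $S_j$ and $S_{j+1}$, each value in $S_j$ belongs to $S$ with probability $2^{-j}$. By Lemma 2.1(a), $\mathbb E\,d(\pi_Sf\,S_{j+1},\pi_Sf\,S_j)\le2^{-j}D_f(|S_{j+1}|)$. Now sum over $j$. □

We can now let $N$ tend to infinity. We adapt the permutation limits, or permutons, of Hoppen et al. [HKM+13] to lists with repeated values. The closest earlier study we know of the variability of permuton samples is by Maga [Mag25], who measures it by entropy. We will need to measure it by edit distance.

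A *point* is a tuple $\omega=(x;y_1\le\dots\le y_k)$, with a *location* $x\in[0,1]$ and $k\ge0$ *times* in $[0,\infty)$. The space of points is the topological disjoint union over $k$.

Given a probability measure $\mu$ on points, draw $m$ independent points and number them $\omega_1,\dots,\omega_m$ by increasing location. Write the label $i$ at each time of $\omega_i$, and read the labels in order of time. Call the resulting list $W_m$.

**Lemma 4.5.** *There are a number $L\ge0$ and a measure $\mu$ with the following properties. The location is uniform. The measure $\nu(B)=\mathbb E_\mu\#\{r:y_r\in B\}$ is Lebesgue measure on $[0,L]$. For every $m\ge1$,*

$$\mathbb E\,d(W_m,w_m)\le R(m). \tag{5}$$

**Proof:** Comparing lengths in Lemma 4.4 gives

$$\Big|\frac{\mathsf{len}\,w_N}{N}-\frac{\mathsf{len}\,w_m}{m}\Big|\le\frac{R(m)}m.$$

So $\mathsf{len}\,w_N/N$ has a finite limit $L$.

Choose $i$ uniformly from $[1..N]$. Give it location $i/N$, and let its times be its positions in $w_N$ divided by $N$. Call the law of this point $\mu_N$. The times and the mean of $k$ are bounded independently of $N$. Hence these laws are tight, and a subsequence converges weakly to a measure $\mu$ with uniform location.

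The number of times in an open interval is lower semicontinuous. It follows that $\nu$ is at most Lebesgue measure on $[0,L]$. In particular, independent points almost surely share no location or time. So $W_m$ is well defined, and is locally constant at almost every sample.

The list sampled from $\mu_N$ therefore converges in law to $W_m$ along the subsequence. With probability tending to one, its $m$ draws are distinct. Conditionally on this, it is $\pi_Sw_N$ relabelled by $[1..m]$, for a uniform $S$. Lemma 4.4 and Fatou's lemma give (5).

Finally, (5) implies $|m\,\nu(\mathbb R)-\mathsf{len}\,w_m|\le R(m)$. Thus $\nu$ has total mass $L$, and equals Lebesgue measure on $[0,L]$. □

### 4.3 Times are determined by locations

The location of $\omega_i$ fluctuates by about $m^{-1/2}$, while (5) says that the behaviour of label $i$ is nearly fixed. The next lemma turns this into regularity. It is analogous to the inverse theorems for Bernstein polynomials [BL72, DT87], in which the factor $\sqrt{t(1-t)}$ also appears.

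**Lemma 4.6.** *Let $h$ be a measurable $\mathbb N$-valued function of a point. Suppose that for every $m$ there are constants $b_1,\dots,b_m$ with*

$$\mathbb E\sum_i|h(\omega_i)-b_i|\le A\sqrt m.$$

*Then $h(\omega)=p(x)$ almost surely, for a profile $p$. For $0<\eta<1/2$, the variation of $p$ on $(\eta,1-\eta)$ is at most $32A/\sqrt\eta$.*

**Proof:** Let $\beta_x$ be the law of $1+\mathrm{Bin}(m-1,x)$. The point $\omega_i$ has law $m\beta_x(i)\,d\mu$. So the function $\epsilon(\omega)=\sum_i\beta_x(i)|h(\omega)-b_i|$ satisfies $\int\epsilon\,d\mu\le A/\sqrt m$.

For large $m$, divide $[\eta,1-\eta]$ into equal intervals of length $\delta$, where $\frac18\sqrt{\eta/m}\le\delta\le\frac14\sqrt{\eta/m}$. Suppose $x,x'$ lie in the same interval or in adjacent ones. The relative entropy of $\beta_x$ with respect to $\beta_{x'}$ is at most $m(x-x')^2/(x'(1-x'))\le1/2$. Pinsker's inequality gives $\sum_i\min\{\beta_x(i),\beta_{x'}(i)\}\ge1/2$. Therefore points at these locations satisfy

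$$|h(\omega)-h(\omega')|\le2\epsilon(\omega)+2\epsilon(\omega'). \tag{6}$$

For each interval $Q$, choose a point $\omega_Q$ located in $Q$ with $\epsilon(\omega_Q)\le\delta^{-1}\int_{x\in Q}\epsilon\,d\mu$. Let $p_m$ equal $h(\omega_Q)$ on $Q$. By (6),

$$\int_{x\in[\eta,1-\eta]}|h(\omega)-p_m(x)|\,d\mu\le\frac{4A}{\sqrt m},$$

and the variation of $p_m$ is at most $4\sum_Q\epsilon(\omega_Q)\le32A/\sqrt\eta$.

The functions $p_m$ thus converge in $L^1$ to a function of $x$ that almost surely equals $h$. By lower semicontinuity, a version of the limit obeys the same variation bound. Being integer-valued, it is a step function. Let $\eta\to0$ and take the right-continuous version. □

**Lemma 4.7.** *Almost surely, the number of times is $k(x)$ for a profile $k$, and the times are functions $y_1(x)\le\dots\le y_{k(x)}(x)$. These can be chosen right-continuous with left limits. For each $r\ge1$ and $y$, the indicator of "$k\ge r$ and $y_r\le y$" almost surely equals a profile $p_{r,y}(x)$.*

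**Proof:** Put $e=d(W_m,w_m)$. To treat $k$, apply Lemma 4.6 with $b_i$ the multiplicity of $i$ in $w_m$. The sum in its hypothesis is at most $e$.

Next let $h$ be the stated indicator, and let $T=\{i:h(\omega_i)=1\}$. This is the set of labels occurring at least $r$ times in a certain prefix of $W_m$. By Lemma 2.1(c), it differs in at most $e$ labels from the corresponding set $T'$ for some prefix of $w_m$.

As the prefix of $w_m$ varies, these sets are nested. Extend them to a fixed chain $C_0\subset\dots\subset C_m$ with $|C_s|=s$. Choose an integer $s$ nearest to $\mathbb E|T|$. Then

$$|T\mathbin\triangle C_s|\le e+\big||T'|-s\big|\le2e+\big||T|-s\big|.$$

Since $|T|$ is binomial, the expectation is at most $2R(m)+\sqrt m$. So Lemma 4.6 applies with $b$ the indicator of $C_s$, and with $A$ independent of $r$ and $y$. This gives $p_{r,y}$.

Where $k(x)\ge r$, the time $y_r$ is almost surely within $L/q$ of

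$$\frac Lq\sum_{l=1}^q\big(1-p_{r,lL/q}(x)\big).$$

On $(\eta,1-\eta)$, these functions have variation at most $32AL/\sqrt\eta$. Let $q\to\infty$. On each subinterval of $(\eta,1-\eta)$ where $k$ is constant and at least $r$, we find that $y_r$ is a function of $x$ of bounded variation. Take its right-continuous version. □

### 4.4 The cost of cuts and of interleaving

Let $Y(x)$ be the multiset of times at location $x$, and let $Y(t-)$ be the multiset of their left limits at $t$. Let $c(t)$ be the size of the multiset symmetric difference of $Y(t-)$ and $Y(t)$. We call $t$ a *cut* if $c(t)>0$.

Take two independent copies $W,W'$ of $W_m$, with locations $\mathbf x,\mathbf x'$, and fix an optimal alignment. For an open set $U\subseteq(0,1)$, let $e(U)$ count the edits on labels $i$ with $i/m\in U$. Put

$$\kappa(U)=\liminf_{m\to\infty}\frac{\mathbb E\,e(U)}{\sqrt m},\qquad V_0=2\liminf_{m\to\infty}\frac{R(m)}{\sqrt m}.$$

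By (5), $\mathbb E\,d(W,W')\le2R(m)$. So any finitely many disjoint open sets satisfy

$$\sum_j\kappa(U_j)\le V_0. \tag{7}$$

Say that label $i$ *straddles* $t$ if exactly one of $x_i,x_i'$ is less than $t$. Put $Z(t)=F_{\mathbf x}(t)-F_{\mathbf x'}(t)$. There are $|Z(t)|$ straddling labels. They all satisfy $x_i<t\le x_i'$ if $Z(t)>0$, and $x_i'<t\le x_i$ if $Z(t)<0$.

We use two standard facts. By the Glivenko–Cantelli theorem, $x_i$, $x_i'$ and $i/m$ tend to $t$ in probability, uniformly over the straddling labels. By the central limit theorem, the finite-dimensional laws of $Z/\sqrt m$ tend to those of $\xi$, a Brownian bridge multiplied by $\sqrt2$. Below, "with high probability" means with probability tending to one as $m\to\infty$.

**Lemma 4.8.** *We have $\sum_tc(t)\sqrt{t(1-t)}\le V_0$.*

**Proof:** Since $\nu$ is Lebesgue measure, the law of large numbers and monotonicity show that an entry with time $y$ has position $my+o(m)$. This holds uniformly in $y$, in probability. Also $d(W,W')=o(m)$ in probability. By Lemma 2.1(b), the largest difference between the times of matched entries therefore tends to zero in probability.

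Fix a cut $t$ and an open set $U\ni t$. The times of a label straddling $t$ approach $Y(t-)$ in one list and $Y(t)$ in the other. With high probability, only entries with the same limiting time can be matched. Each straddling label then carries at least $c(t)$ edits, so $e(U)\ge c(t)|Z(t)|$. Fatou's lemma gives

$$\kappa(U)\ge c(t)\,\mathbb E|\xi(t)|=\tfrac2{\sqrt\pi}\,c(t)\sqrt{t(1-t)}\ge c(t)\sqrt{t(1-t)}.$$

Apply (7) to disjoint neighbourhoods of any finite set of cuts. □

In particular, cuts can accumulate only at $0$ and $1$. They divide $(0,1)$ into open intervals, which we call *cells*. On a cell, $k$ is constant and every $y_r$ is continuous. The restriction of some $y_r$ to a cell is a *branch*.

Continuity still allows a riffle shuffle, which reads two parts of the input simultaneously. The next lemma excludes this.

**Lemma 4.9.** *Let $\varphi,\varphi'$ be branches, possibly equal. Let $J,J'$ be disjoint compact intervals in their respective cells. Then $\varphi(J)$ and $\varphi'(J')$ have disjoint interiors.*

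**Proof:** Say $\varphi$ and $\varphi'$ are restrictions of $y_r$ and $y_{r'}$. Suppose $y$ lies in both interiors. Then $\varphi<y$ on some subinterval of $J$, and $\varphi>y$ on another. So $p_{r,y}$ jumps at an interior point $t$ of $J$, and continuity forces $\varphi(t)=y$. Put $\sigma=p_{r,y}(t-)-p_{r,y}(t)\in\{1,-1\}$. Define $t'\in J'$ and $\sigma'$ in the same way.

Consider the event $\sigma Z(t)>0>\sigma'Z(t')$. On this event, apart from a set of probability tending to zero, the following hold.

- For every $i$ straddling $t$, the $r$th copy of $i$ has time at most $y$ in $W$, and greater than $y$ in $W'$.
- For every $j$ straddling $t'$, the $r'$th copy of $j$ has time greater than $y$ in $W$, and at most $y$ in $W'$.

Thus $\pi_{\{i,j\}}W\ne\pi_{\{i,j\}}W'$ for every such pair, and $i$ or $j$ is edited. Hence all labels straddling $t$ are edited, or all labels straddling $t'$ are. For every open set $U$ containing $t$ and $t'$, Fatou's lemma now gives

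$$\kappa(U)\ge\mathbb E\max\big\{0,\min\{\sigma\xi(t),-\sigma'\xi(t')\}\big\}.$$

As $t\ne t'$, the Gaussian pair $(\xi(t),\xi(t'))$ is nondegenerate. For each choice of signs, the right side is therefore positive and continuous on the compact set $J\times J'$. So it is at least some $\theta>0$ independent of $y$.

There are infinitely many choices of $y$. Different choices give disjoint pairs $\{t,t'\}$, because $\varphi(t)=\varphi'(t')=y$ and $J\cap J'=\emptyset$. Disjoint neighbourhoods of more than $V_0/\theta$ such pairs contradict (7). □

### 4.5 Assembling the splice

**Lemma 4.10.** *There is a splice $G$ of weight at most $V_0$, whose profiles sum to $k$, such that $W_m=G\langle\mathbf x\rangle$ almost surely for every $m$.*

**Proof:** *Every branch is strictly monotone.* Otherwise, by continuity, $\varphi(a)=\varphi(b)$ for some $a<b$. Since $\nu$ has no atoms, there is $s\in(a,b)$ with $\varphi(s)\ne\varphi(a)$. For small $\delta$, the intervals $[a,s-\delta]$ and $[s+\delta,b]$ contradict Lemma 4.9. In particular, the range of a branch is an open interval.

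*Two branches are equal or have disjoint ranges.* Suppose $\varphi(x)=\varphi'(x')$. Lemma 4.9, applied to small neighbourhoods, forces $x=x'$. So the branches share a cell $I$, and

$$\{x\in I:\varphi(x)=\varphi'(x)\}=\varphi^{-1}(\varphi'(I)).$$

This set is nonempty, closed in $I$ and open, so it is all of $I$. From now on we count equal branches as one branch with a multiplicity.

*The sweeps.* Join two branches if their cells meet at a cut and their limits there agree. Their ranges then lie on opposite sides of the common limit, so they have the same direction. At most two disjoint open intervals share an endpoint, so each end of a branch is joined at most once.

Each maximal chain of joined branches extends to a continuous strictly monotone function on an open interval. The ranges of different chains are disjoint: they are open intervals, and only countably many junction points have been added to the disjoint ranges of the branches.

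To each chain associate a sweep with the same direction. Its profile equals the multiplicity of the relevant branch on each of the chain's cells, is zero on the other cells, and is right-continuous. Concatenate the sweeps in the order of their ranges to obtain $G$. The profiles sum to $k$. Reading a sample in order of time is the same as performing these sweeps, so $W_m=G\langle\mathbf x\rangle$.

*The weight.* Group the branch ends at a cut $t$ by their limiting time. A group has at most two members. If they lie on opposite sides of $t$, they are joined. They then contribute the absolute difference of their multiplicities both to $c(t)$ and to $\sum_j|k_j(t)-k_j(t-)|$. Otherwise the group contributes the sum of its multiplicities to both. The two quantities are therefore equal, and Lemma 4.8 bounds the weight by $V_0$. □

We can now prove the main result.

**Theorem 4.11.** *Let $f$ be any natural list function.*

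*(a) $D_f(n)=O(\sqrt n)$ if and only if $d_n(f,G)=O(\sqrt n)$ for some splice $G$. If $D_f(n)\le K\sqrt n$ for all $n$, then $G$ can be chosen with weight at most $10K$ and $d_n(f,G)\le35K\sqrt n$ for all $n$.*

*(b) $D_f(n)=o(\sqrt n)$ if and only if $d_n(f,g)=o(\sqrt n)$ for some NFE $g$, which is then unique. If $0\le\alpha<1/2$ and $D_f(n)\le Kn^\alpha$ for all $n\ge1$, then*

$$d_n(f,g)\le5Kn^\alpha\qquad\text{for all }n\ge1.$$

**Proof:** Both "if" directions follow from (1) and Lemma 4.2.

Suppose $D_f(n)=O(\sqrt n)$, and take $G$ from Lemma 4.10. Combining (3) and (5) gives

$$d_n(f,G)\le\mathbb E\,d(w_n,W_n)+\mathbb E\,d(G\langle\mathbf x\rangle,G[1..n])\le R(n)+3V_0\sqrt n.$$

If $D_f(n)\le K\sqrt n$, then $R(n)\le5K\sqrt n$ and $V_0\le10K$. This proves (a).

If $D_f(n)=o(\sqrt n)$, then $V_0=0$. So $G$ has weight zero and is an NFE, and $d_n(f,G)\le R(n)$. The bounds on $R$ in Section 4.2 give both estimates in (b). Uniqueness follows from Lemma 2.2. □

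By Example 4.3, the rate $o(\sqrt n)$ in (b) cannot be relaxed to $\varepsilon\sqrt n$ for any $\varepsilon>0$.

## 5 Extrapolation

An exact NFE is determined by one example. We now ask how much one example tells us when the symmetry is approximate.

### 5.1 Extrapolation below the threshold

Here a majority vote recovers the underlying rule.

**Corollary 5.1.** *Let $f$ be natural, with $D_f(m)\le Km^\alpha$ for all $m\ge1$, where $0\le\alpha<1/2$. Suppose $10Kn^\alpha<\lfloor n/2\rfloor$. Then the single output $f[1..n]$ determines $f\,xs$ to within $5KN^\alpha$ edits, for every list $xs$ of every length $N\ge1$.*

**Proof:** Let $g$ be the NFE from Theorem 4.11(b). An optimal alignment of $w_n$ with $g[1..n]$ edits at most $5Kn^\alpha$ values. So a strict majority of the pairs $\{1,2\},\{3,4\},\dots$ have pattern $g[1,2]$ in $w_n$. This pattern determines $g$, and we predict $g\,xs$. □

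### 5.2 Extrapolation at the threshold

At the threshold, impostors return. The splice $\mathsf{rot}_t$ is the identity on all lists of length at most $1/t-1$, but eventually differs from it by linearly many edits. When the number of copies is bounded, the proportion of errors can still be controlled.

**Theorem 5.2.** *Let $K,\ell,n\ge1$. Let $f,f'$ be natural functions that copy each element at most $\ell$ times and have average defect at most $K\sqrt m$ at every length $m$. If $f[1..n]=f'[1..n]$, then*

$$d_N(f,f')\le800\,\ell K\,\frac N{\sqrt n}\qquad\text{for all }N\ge n.$$

*The order $N/\sqrt n$ is optimal. For each $n\ge4$, there are such functions with $\ell=1$ and $K=14$ that agree at all lengths up to $n$ and satisfy $d_N(f,f')\ge N/\sqrt n-1$ for all $N>n$.*

**Proof:** Take the splices $G,G'$ constructed for Theorem 4.11(a). The limit measures are supported on points with at most $\ell$ times, so these splices also copy each element at most $\ell$ times. Fix an alignment of $G[1..n]$ and $G'[1..n]$ with at most $70K\sqrt n$ edits.

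Put $u_i=i/(n+1)$. For $1\le i<n$, call $[u_i,u_{i+1})$ *clean* if $i$ and $i+1$ are unedited and no profile of either splice jumps in $(u_i,u_{i+1}]$. A jump in $[u_1,u_n]$ has weight at least $1/(2\sqrt n)$, so there are at most $40K\sqrt n$ such jumps. The part of $(0,1)$ outside clean intervals thus consists of at most $180K\sqrt n+2$ intervals of length $1/(n+1)$.

Let $x<x'$ lie in clean intervals with indices $i\le j$. The pattern $G\langle x,x'\rangle$ depends only on the values of the profiles at $x$ and $x'$. It therefore equals $G\langle u_i,u_j\rangle$ if $i<j$, and $G\langle u_i,u_{i+1}\rangle$ if $i=j$. The same holds for $G'$. These labels are unedited, so $G\langle x,x'\rangle=G'\langle x,x'\rangle$. Similarly, $G\langle x\rangle=G'\langle x\rangle$.

By Lemma 2.2, $G[1..N]$ and $G'[1..N]$ agree after filtering for the labels $l$ with $l/(N+1)$ in a clean interval. Each remaining interval contains at most $2N/n$ labels, and each label costs at most $2\ell$ deletions. Hence $d_N(G,G')\le728\,\ell KN/\sqrt n$. Returning to $f$ and $f'$ adds at most $70K\sqrt N\le70KN/\sqrt n$.

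For optimality, put $t=1/\sqrt n$. Let $f$ be the identity. Let $f'$ be the identity up to length $n$, and $\mathsf{rot}_t$ afterwards. For $1\le m\le n$ we have $d_m(f',\mathsf{rot}_t)\le2t(m+1)\le4\sqrt m$. The weight of $\mathsf{rot}_t$ is at most $1$, so (1) and Lemma 4.2 give $D_{f'}(m)\le14\sqrt m$. The lower bound is (4). □

## 6 Conclusions and Further Work

For natural functions, the error that filter equivariance can tolerate depends on how it is tested. Against all filters, any sublinear error leaves us near an NFE. Against random filters, this remains true for errors of order $o(\sqrt n)$. At order $\sqrt n$, functions gain the ability to cut a list at fixed proportions of its length, and a cut at $t$ costs $\sqrt{t(1-t)}$. Up to $O(\sqrt n)$ edits, they gain nothing else.

This has a practical reading. Suppose a training loss averages the error over uniformly random filters and divides by the input length. That loss tends to zero on every splice, so its vanishing does not certify closeness to an NFE.

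Several questions remain. We have not classified average defects between $\sqrt n$ and $n$. The limit in Lemma 4.5 still exists for defects $O(n^\alpha)$ with $\alpha<1$, but the finite bound (7) is lost. Theorem 4.11 also assumes control at every length, while Lemma 3.1 needs only one. A finite version for random filters would say how long the training lists must be. Finally, naturality is used throughout, and it would be interesting to know which of these results survive for functions that inspect values, such as `sort`.
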